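\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\Err}{\mathcal E}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of Error Concentration\\ in Holographic Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Barmherzig, Sun, Li, Lane and Cand\`es that the squared error of referenced deconvolution concentrates about its mean under Poisson noise. The original proof invokes a Hanson--Wright inequality for sub-exponential variables, which rests on moment estimates for Gaussian chaos. We instead apply the identity $\E[Ng(N)]=\lambda\,\E g(N+1)$ to one bounded test function. The argument takes about a page, has explicit constants, and works for every reference for which the algorithm is defined. The formulas for the expected error are also derived.
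\end{abstract}

\section{Introduction}

\subsection{Holographic Phase Retrieval and Shot Noise}

A diffraction experiment records Fourier intensities and loses the phases. Holography compensates for the loss by placing a known reference $R$ beside the unknown specimen $X$, which makes $X$ a linear function of the intensities. A real detector counts photons, however, and so the reconstruction $\wt X$ is a linear combination of independent Poisson variables.

Barmherzig, Sun, Li, Lane and Cand\`es~\cite{BSLLC} determined the behavior of the error $\|\wt X-X\|_F^2$ for the pinhole, slit and block references. They computed its mean, and they bounded the probability of a deviation of size $t$ from the mean, with an exponent proportional to $t^2$ for small $t$ and to $\sqrt t$ for large $t$. The mean is a matter of linear algebra. The concentration theorem~\cite[Theorem~3.10]{BSLLC} is the deep part of their analysis, and is our main subject.

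\subsection{Concentration of Quadratic Forms}

The proof in~\cite{BSLLC} estimates the sub-exponential norm of a Poisson variable and then quotes the Hanson--Wright inequality of G\"otze, Sambale and Sinulis~\cite[Proposition~1.1]{GSS}. That inequality is obtained through decoupling, symmetrization, comparison with products of Gaussians, and Lata{\l}a's estimates for Gaussian chaos~\cite{Latala}; see~\cite{KL,Sambale} for related results. The short proofs of the classical Hanson--Wright inequality~\cite{RV,Ziemann} assume sub-Gaussian variables. They bound the moment generating function of the quadratic form, which in our problem is infinite at every positive argument.

There is also a general theory on Poisson space. It includes tail bounds for double and multiple integrals~\cite{HR,AK}, which distinguish more regimes than are needed here, and moment bounds derived from Beckner and $\Phi$-Sobolev inequalities~\cite{APS,GST}.

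Two works are closest to our method. Chatterjee~\cite[Theorem~1.5]{Chatterjee} proves concentration of a centered variable $F$ by applying a Stein identity to $\E[Fe^{\theta F}]$ and bounding the resulting variance term by an affine function of $F$. We borrow this scheme; variants with other test functions appear in~\cite{CD,BRW}. Houdr\'e, Marchal and Reynaud-Bouret~\cite[Corollary~3]{HMR} use a covariance representation to bound the norm of a projected infinitely divisible vector, up to an additive slack. Their proof contains a version of the increment estimate~\eqref{eq:self} below. The Poisson identity that we use is the basis of Chen's method~\cite{Chen}.

\subsection{Our Contributions}

\begin{itemize}
\item We prove the concentration theorem using two facts about the Poisson law: Chen's identity and the formula for its moment generating function. The key is a test function whose exponential growth is capped at the deviation level $t$. Capping is a familiar way to secure integrability, but here it also controls the large increments and produces the exponent $\sqrt t$. Both tails and both regimes come from one inequality. No concentration result is quoted, and the quadratic form is neither decoupled nor split into diagonal and off-diagonal parts.

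\item The same proof gives a stronger statement than that of~\cite{BSLLC}. It covers general references, and the Gaussian part of the bound involves the actual expected error in place of a worst-case estimate.
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:err} computes the expected error and states the concentration theorem. The material preceding that theorem is due to~\cite{BSLLC}, and we include short proofs so that nothing from that paper is assumed. Section~\ref{sec:proof} contains the new argument.

\section{Referenced Deconvolution}\label{sec:alg}

\subsection{The Recovery Map}

Let $X,R\in\C^{n\times n}$ be indexed by $\{0,\dots,n-1\}^2$, and let $q=(n-1,n-1)$. We assume throughout that $0<|R(q)|\le1$. Let $G=[X,R]\in\C^{n\times 2n}$, extended by zero. For $m\ge4n-1$ and $\omega=e^{2\pi i/m}$, the noiseless data are
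\[
Y(k)=\Big|\sum_sG(s)\,\omega^{-k\cdot s}\Big|^2,\qquad k\in\{0,\dots,m-1\}^2.
\]
Write $\|Y\|_1$ and $\|Y\|_\infty$ for the sum and the maximum of these numbers. An unadorned $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.

Let $a=(n-1,2n-1)$ be the last index of $G$. For $j\in\{0,\dots,n-1\}^2$, define
\[
(\Phi Z)(j)=\frac1{m^2}\sum_kZ(k)\,\omega^{k\cdot(j-a)},
\qquad
(M_RX)(j)=\sum_{0\le s\le j}\overline{R(q+s-j)}\,X(s),
\]
where indices are compared coordinatewise. The map $M_R$ is lower triangular with diagonal entries $\overline{R(q)}$, so it is invertible. \emph{Referenced deconvolution} is the linear map
\[
T_R=M_R^{-1}\Phi:\C^{m\times m}\to\C^{n\times n}.
\]

\begin{lemma}\label{lem:T}
We have $T_RY=X$ and $\|T_R\|=\|M_R^{-1}\|/m$.
\end{lemma}

\begin{proof}
Expanding the square gives $Y(k)=\sum_dA(d)\omega^{-k\cdot d}$, where $A(d)=\sum_sG(s)\overline{G(s-d)}$ and $-a\le d\le a$. These shifts are distinct modulo $m$, so $(\Phi Y)(j)=A(j-a)$. A term $G(s)\overline{G(a+s-j)}$ vanishes unless $0\le s\le j$, in which case it equals $X(s)\overline{R(q+s-j)}$. Thus $\Phi Y=M_RX$. The norm identity holds because $m\Phi$ has orthonormal rows.
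\end{proof}

\subsection{Special Cases}

The \emph{pinhole} $R_p$, the \emph{slit} $R_s$ and the \emph{block} $R_b$ are the indicators of the corner $q$, the last column and the whole square. Accordingly $M_R$ is the identity, partial summation in the first index, or partial summation in both indices. Partial summation is inverted by the matrix $D$ with $(Dx)_0=x_0$ and $(Dx)_l=x_l-x_{l-1}$ for $l\ge1$. Hence
\begin{equation}\label{eq:inverses}
M_{R_p}^{-1}C=C,\qquad M_{R_s}^{-1}C=DC,\qquad M_{R_b}^{-1}C=DCD^\top.
\end{equation}
Since $\|D\|\le2$, all three references satisfy
\begin{equation}\label{eq:norm}
\|T_R\|\le4/m.
\end{equation}

\section{Error Analysis}\label{sec:err}

Let $N_p>0$ be the expected total number of photons, and put $\delta=\|Y\|_1/N_p$. In the shot noise model one observes $\wt Y(k)=\delta N_k$, where the counts $N_k$ are independent Poisson variables with means $\lambda_k=Y(k)/\delta$. The reconstruction is $\wt X=T_R\wt Y$.

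\subsection{The Expected Error}

Let $V_k\in\C^{n\times n}$ be the image under $T_R$ of the indicator of pixel $k$. By Lemma~\ref{lem:T},
\begin{equation}\label{eq:error}
\wt X-X=\delta\sum_k(N_k-\lambda_k)V_k.
\end{equation}
The \emph{reference scaling factor} is $S_R(k)=\|V_k\|_F^2$.

\begin{theorem}\label{thm:mean}
The expected squared error is
\begin{equation}\label{eq:mean}
\Err:=\E\|\wt X-X\|_F^2=\frac{\|Y\|_1}{N_p}\sum_kS_R(k)Y(k),
\end{equation}
and $S_R(k)\ge m^{-4}$ for all $k$. With $w(l)=1+2(n-1)(1-\cos(2\pi l/m))$, the special references have\footnote{Here $k_1$ is the frequency along the slit. The vectorization convention of~\cite{BSLLC} labels it $k_2$.}
\[
S_{R_p}(k)=\frac{n^2}{m^4},\qquad
S_{R_s}(k)=\frac{n\,w(k_1)}{m^4},\qquad
S_{R_b}(k)=\frac{w(k_1)\,w(k_2)}{m^4}.
\]
\end{theorem}

\begin{proof}
Adding the variances in~\eqref{eq:error} gives~\eqref{eq:mean}. With $u_l=(1,\omega^l,\dots,\omega^{(n-1)l})^\top$, we have
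\[
V_k=m^{-2}\omega^{-k\cdot a}M_R^{-1}(u_{k_1}u_{k_2}^\top).
\]
By triangularity $|V_k(0,0)|=m^{-2}/|R(q)|$, which gives the lower bound. The three formulas follow from~\eqref{eq:inverses}, since $\|xy^\top\|_F=\|x\|\|y\|$, $\|u_l\|^2=n$ and $\|Du_l\|^2=1+(n-1)|\omega^l-1|^2=w(l)$.
\end{proof}

\subsection{Deviation from the Expected Error}

Inequality~\eqref{eq:original} below is Theorem~3.10 of~\cite{BSLLC}, with a value for its universal constant.

\begin{theorem}\label{thm:main}
Let $b=\|T_R\|\max\{\sqrt{\delta\|Y\|_\infty},\,\delta\}$. Then $\Err\le n^2b^2$, and for every $t>0$,
\begin{equation}\label{eq:general}
\PP\Big[\big|\|\wt X-X\|_F^2-\Err\big|\ge t\Big]
\le2\exp\Big(-\frac1{1000}\min\Big\{\frac{\sqrt t}{b},\frac{t^2}{b^2\Err}\Big\}\Big).
\end{equation}
In particular, for the pinhole, slit and block references,
\begin{equation}\label{eq:original}
\PP\Big[\big|\|\wt X-X\|_F^2-\Err\big|\ge t\Big]
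\le2\exp\Big(-c\min\Big\{\frac{N_pm\sqrt t}{K},\frac{N_p^4m^4t^2}{n^2K^4}\Big\}\Big),
\end{equation}
where $K=\sqrt{3N_p\|Y\|_1\|Y\|_\infty}+2\|Y\|_1$ and $c=1/30000$.
\end{theorem}

Retaining $\Err$ in~\eqref{eq:general} matters when the spectrum is peaked. For the all-ones specimen with the pinhole, $\|Y\|_1=m^2(n^2+1)$ and $\|Y\|_\infty=(n^2+1)^2$. Then $\Err=\delta n^2(n^2+1)/m^2\le b^2$, and the coefficient of $t^2$ improves on~\eqref{eq:original} by a factor of at least $n^2$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first treat a normalized sum of Poisson vectors. The theorem will follow by rescaling.

\begin{lemma}\label{lem:key}
Let $N_k\sim\mathrm{Pois}(\lambda_k)$ be finitely many independent variables. Let $v_k$ be vectors in a real Euclidean space such that
\begin{equation}\label{eq:hyp}
\|v_k\|\le1\quad\text{for all }k,\qquad\sum_k\lambda_k\ip{v_k}{x}^2\le\|x\|^2\quad\text{for all }x.
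\end{equation}
Put $W=\sum_k(N_k-\lambda_k)v_k$, and suppose that $\mu=\E\|W\|^2=\sum_k\lambda_k\|v_k\|^2$ is positive. Then for every $t>0$,
\[
\PP\Big[\big|\|W\|^2-\mu\big|\ge t\Big]\le2\exp\Big(-\frac1{1000}\min\Big\{\sqrt t,\frac{t^2}{\mu}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Let $F=\|W\|^2-\mu$, and let $F_k=\|W+v_k\|^2-\mu$ be its value after $N_k$ is increased by one.

\medskip\noindent\textbf{Step 1: Adding one photon.}
The relation $l\,\PP[N_k=l]=\lambda_k\PP[N_k=l-1]$ and independence give
\[
\E[(N_k-\lambda_k)g(W)]=\lambda_k\E[g(W+v_k)-g(W)]
\]
for every $g$ of at most linear growth. Take $g(W)=\ip{v_k}{W}\phi(F)$ with $\phi$ bounded, sum over $k$, and subtract $\mu\,\E\phi(F)$ from both sides. This yields
\begin{equation}\label{eq:stein}
\E[F\phi(F)]=\sum_k\lambda_k\,\E\big[\ip{v_k}{W+v_k}\big(\phi(F_k)-\phi(F)\big)\big].
\end{equation}

\medskip\noindent\textbf{Step 2: The size of the increments.}
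Both $|\ip{v_k}{W+v_k}|$ and $|F_k-F|$ are at most
\[
h_k:=2|\ip{v_k}{W}|+\|v_k\|.
\]
Since $(2x+y)^2\le5(x^2+y^2)$, hypothesis~\eqref{eq:hyp} gives
\begin{equation}\label{eq:self}
\sum_k\lambda_kh_k^2\le5(\|W\|^2+\mu)\le5(|F|+2\mu).
\end{equation}
For a unit vector $u$, the numbers $\alpha_l=\ip{u}{v_l}$ lie in $[-1,1]$, so
\[
\E e^{\ip uW}=\exp\sum_l\lambda_l(e^{\alpha_l}-1-\alpha_l)\le\exp\sum_l\lambda_l\alpha_l^2\le e.
\]
Write $v_k=\|v_k\|u$, so that $h_k=\|v_k\|r\le r$ with $r=2|\ip uW|+1$. The last display, for $\pm u$, gives $\E e^{r/2}\le2e^{3/2}<9$. Also $r^2e^{-r/4}\le64/e^2<9$. Hence $\E[h_k^2e^{h_k/4}]\le81\|v_k\|^2$, and
\begin{equation}\label{eq:exp}
\sum_k\lambda_k\,\E[h_k^2e^{h_k/4}]\le81\mu.
\end{equation}

\medskip\noindent\textbf{Step 3: The test function.}
We may assume $t\ge1$, as otherwise the claimed bound exceeds $1$. Set $\theta=\frac1{500}\min\{1/\sqrt t,\,t/\mu\}$, and let $\phi$ be the odd function with
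\[
\phi(x)=\begin{cases}
0,&0\le x\le t/2,\\
e^{\theta(x-t/2)}-1,&t/2\le x\le t,\\
e^{\theta t/2}-1,&x\ge t.
\end{cases}
\]
The function $\log(1+|\phi|)$ is $\theta$-Lipschitz and is bounded by $\theta t/2\le1/(4\theta)$. Thus, whenever $|z-x|\le h$,
\[
1+|\phi(z)|\le\begin{cases}
e\,(1+|\phi(x)|),&\text{if }h\le1/\theta,\\
e^{h/4},&\text{if }h>1/\theta.
\end{cases}
\]
Both bounds are at most $3(|\phi(x)|+e^{h/4})$. As $|\phi'|\le\theta(1+|\phi|)$ away from the four corners, we get
\[
|\phi(F_k)-\phi(F)|\le3\theta h_k\big(|\phi(F)|+e^{h_k/4}\big).
\]
Insert this in~\eqref{eq:stein}, note that $F\phi(F)\ge0$, and apply~\eqref{eq:self} and~\eqref{eq:exp}:
\[
\E|F\phi(F)|
\le15\theta\,\E\big[(|F|+2\mu)|\phi(F)|\big]+243\,\theta\mu
\le\tfrac12\E|F\phi(F)|+\tfrac t2.
\]
The second inequality holds because $\theta\le1/500$, $\theta\mu\le t/500$, and $t\le2|F|$ wherever $\phi(F)\ne0$. The expectations are finite since $\phi$ is bounded, so $\E|F\phi(F)|\le t$.

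On the event $\{|F|\ge t\}$ we have $|F\phi(F)|\ge t(e^{\theta t/2}-1)$. Its probability $p$ therefore satisfies $pe^{\theta t/2}\le1+p\le2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $\C^{n\times n}$ as a real Euclidean space with $\ip BC=\operatorname{Re}\operatorname{trace}(BC^*)$, and put $v_k=\delta V_k/b$. Then $\|v_k\|\le\delta\|T_R\|/b\le1$, and
\[
\sum_k\lambda_k\ip{v_k}{x}^2
=\frac{\delta}{b^2}\sum_kY(k)\ip{V_k}{x}^2
\le\frac{\delta\|Y\|_\infty}{b^2}\|T_R^*x\|_F^2\le\|x\|_F^2.
\]
By~\eqref{eq:error}, $W=(\wt X-X)/b$ and $\mu=\Err/b^2$, which is positive by Theorem~\ref{thm:mean}. Lemma~\ref{lem:key} at level $t/b^2$ is~\eqref{eq:general}.

Since $T_R$ has complex rank at most $n^2$, formula~\eqref{eq:mean} gives $\Err\le\delta\|Y\|_\infty\|T_R\|_F^2\le n^2b^2$. Finally, $K/N_p=\sqrt{3\delta\|Y\|_\infty}+2\delta$, so~\eqref{eq:norm} gives $b\le(4/\sqrt3)K/(mN_p)$ for the special references. Substituting these two bounds in~\eqref{eq:general}, and using $(4/\sqrt3)^4<30$, proves~\eqref{eq:original}.
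\end{proof}

\section{Discussion}

The proof shows where each regime comes from. Absorbing the variance term requires $\theta\lesssim t/\mu$, which gives the exponent $t^2/\mu$. An increment larger than $1/\theta$ has probability exponentially small in $1/\theta$, and it can raise the test function no higher than $e^{\theta t/2}$. Such increments are harmless when $\theta t\lesssim1/\theta$, which gives the exponent $\sqrt t$.

The argument is specific to Poisson noise, and does not reprove the inequality of~\cite{GSS} for arbitrary sub-exponential variables. On the other hand, it uses nothing about $T_R$ beyond its norm and rank. It therefore applies equally to any unbiased linear reconstruction from independent Poisson counts. We have not tried to optimize the constants.

\end{document}
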